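# A Short Proof of Linear Convergence Under Metric Subregularity for the Variable-Metric Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's variable-metric proximal point algorithm seeks a zero of a maximal monotone mapping on a finite-dimensional space. Suppose that a zero exists, the proximal parameters are at least 1 and have a limit, the changes of metric are summable, and the errors are summable in both the absolute and the relative sense. His theorem says that the iterates converge and that, under metric subregularity at the limit, their distance to the solution set decreases Q-linearly in the limiting metric, at a rate determined by the subregularity modulus. We give a short proof of the full theorem. The norms are rescaled to form a decreasing sequence, after which convergence and the rate both follow from one Pythagorean inequality. The accompanying genericity theorem is proved by a volume count along a trajectory of the algorithm, without differentiability theory. Under the same hypotheses, the distance to the limit point is shown to obey the same rate, even when the solution is not unique.

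**Keywords:** *maximal monotone mappings, proximal point algorithm, variable metric, metric subregularity, Q-linear convergence, generic properties*

## 1 Introduction

Let $\mathcal H$ be a finite-dimensional Hilbert space and let $T:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone. The proximal point algorithm, PPA, addresses the problem

$$\text{find a point of } Z:=T^{-1}(0). \tag{1.1}$$

Rockafellar [11] proved its linear convergence under a condition that makes the solution unique. Luque [8] dispensed with uniqueness by estimating the distance to $Z$. Leventhal [6] expressed the rate through the modulus of metric subregularity, for exact steps in a fixed metric. Variable metrics were studied by Burke and Qian [3], by Parente, Lotito and Solodov [10], and by Combettes and Vũ [4].

Our subject is the theorem of Rockafellar [14, Theorem 2.2], building on [12], which obtains the subregularity rate when the steps are inexact and the metric varies. We know of no simpler proof of the full statement than the one in [14]. The recent semidefinite extension by Li, Rockafellar and Sun [7] refers back to that proof for the passage between metrics.

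The algorithm is specified by parameters

$$1\le c_k\to c_\infty\le\infty,\qquad \varepsilon_k\in(0,1),\qquad \sum\nolimits_k\varepsilon_k<\infty, \tag{1.2}$$

and self-adjoint positive-definite mappings $B_k$. We write $\langle z,z'\rangle_B=\langle z,Bz'\rangle$, with norm $\|\cdot\|_B$ and distance $\operatorname{dist}_B$. The changes of metric are restricted by

$$\alpha_k^{-1}\|z\|_{B_{k-1}}\le\|z\|_{B_k}\le\alpha_k\|z\|_{B_{k-1}}\quad(k\ge1),\qquad \alpha_k\ge1,\qquad \prod\nolimits_k\alpha_k<\infty. \tag{1.3}$$

Starting from any $z^0$, the algorithm takes $z^{k+1}$ to be an approximation of

$$p^k:=(I+c_kB_k^{-1}T)^{-1}(z^k),$$

subject to one of the stopping criteria

$$\|z^{k+1}-p^k\|_{B_k}\le\begin{cases}\text{(a)}\quad \varepsilon_k,\\ \text{(b)}\quad \varepsilon_k\min\{1,\|z^{k+1}-z^k\|_{B_k}\}.\end{cases} \tag{1.4}$$

In [14] the left side of (1.4) may also be replaced by $c_k\operatorname{dist}_{B_k^{-1}}(0,S_k(z^{k+1}))$, where $S_k(z)=T(z)+c_k^{-1}B_k(z-z^k)$. Those residual criteria imply (1.4), so our results cover them. Indeed, $0\in S_k(p^k)$, and for any $v\in S_k(z^{k+1})$ monotonicity gives

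$$c_k^{-1}\|z^{k+1}-p^k\|_{B_k}^2\le\langle v,z^{k+1}-p^k\rangle\le\|v\|_{B_k^{-1}}\|z^{k+1}-p^k\|_{B_k}.$$

The mapping $T$ is *metrically subregular* at $\bar z$ for $\bar w\in T(\bar z)$ if, for some $a\in(0,\infty)$,

$$\operatorname{dist}_B(z,T^{-1}(\bar w))\le a\|w-\bar w\|_{B^{-1}}\quad\text{for all }(z,w)\in\operatorname{gph}T\text{ near }(\bar z,\bar w). \tag{1.5}$$

The property does not depend on the choice of $B$, but the infimum of such $a$ does. That infimum is the modulus $\operatorname{subreg}_B(T;\bar z\,|\,\bar w)$. A sequence $t_k\ge0$ converges to $0$ *Q-linearly at the rate* $r<1$ if, for each $r'>r$, eventually $t_{k+1}\le r't_k$.

The proof in [14] has three parts:

- It compares the metrics and their inverses through operator square roots and a Cauchy estimate.
- It introduces a subregularity constant for each metric and each neighborhood, and passes to a double limit.
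- It controls the error by following two sequences of projections onto $Z$, taken in changing metrics.

We need none of these. A scalar multiple of the $k$th norm serves as well as the norm itself, and suitable multiples decrease to the limiting norm. Subregularity is then used in the limiting norm only. The error is compared with the length of the exact step, which the basic Pythagorean inequality already bounds. This gives the rate in a few lines.

The underlying Fejér argument and the exact-step contraction are classical [11, 8, 6]; for Fejér arguments in variable metrics see [4]. Weights proportional to ours occur in the convergence proof of [14], at (2.8) there. Here they are built into the norms, where they also produce the limiting metric and the rate.

Section 2 proves Theorems 2.1, 2.2 and 2.3 of [14], under the same numbers. Section 3 transfers the rate to the iterates themselves and is not needed for Section 2. The localization result of [14, Section 3] is a separate matter, which we do not treat.

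From the theory of maximal monotone mappings we use only that $\operatorname{gph}T$ is closed, that $Z$ is convex, and that resolvents are single-valued and defined everywhere (Minty's theorem); see [15, Chapter 12]. The genericity theorem also uses the Hardy–Littlewood maximal theorem, stated where it is needed.

## 2 Global convergence results

Conditions (1.2) and (1.3) are in force throughout. Define

$$\theta_k=\prod\nolimits_{j>k}\alpha_j,\qquad |z|_k=\theta_k\|z\|_{B_k},$$

so that $\theta_k=\alpha_{k+1}\theta_{k+1}$ and $\theta_k\searrow1$.

**Proposition** (reduction to decreasing norms). *The mappings $B_k$ converge to a self-adjoint positive-definite $B_\infty$, whose norm $|z|:=\|z\|_{B_\infty}$ satisfies*

$$|z|\le|z|_{k+1}\le|z|_k\le\theta_k^2|z|. \tag{2.1}$$

**Proof.** By (1.3), the sequence $\theta_k\|z\|_{B_k}$ is nonincreasing and the sequence $\theta_k^{-1}\|z\|_{B_k}$ is nondecreasing. As $\theta_k\to1$, they have a common limit $|z|$ lying between them. This gives (2.1), and $|z|>0$ for $z\neq0$. Since $\langle z,B_kz\rangle\to|z|^2$ for all $z$, polarization gives $B_k\to B_\infty$ with $\langle z,B_\infty z\rangle=|z|^2$. □

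Denote the length of the exact step and the size of the error by

$$s_k=|z^k-p^k|_k,\qquad e_k=|z^{k+1}-p^k|_k.$$

The definition of $p^k$ says that $w^k:=c_k^{-1}B_k(z^k-p^k)$ belongs to $T(p^k)$. For $y\in Z$, monotonicity therefore gives $\langle z^k-p^k,p^k-y\rangle_{B_k}\ge0$. Expanding $\|z^k-y\|_{B_k}^2$ and multiplying by $\theta_k^2$, we get the Pythagorean inequality

$$|p^k-y|_k^2+s_k^2\le|z^k-y|_k^2\qquad\text{for all }y\in Z. \tag{2.2}$$

Also $\|u\|_{B_k}\le\theta_k|u|$ by (2.1), so the Cauchy–Schwarz inequality yields

$$\|w^k\|_{B_\infty^{-1}}=\max_{|u|\le1}\,c_k^{-1}\langle z^k-p^k,u\rangle_{B_k}\le s_k/c_k. \tag{2.3}$$

**Theorem 2.1** (convergence to a solution). *If $Z\ne\emptyset$ and (1.4a) holds, then $z^k$ converges to some $\bar z\in Z$, and $(p^k,w^k)\to(\bar z,0)$.*

**Proof.** The errors $e_k\le\theta_0\varepsilon_k$ are summable. For $y\in Z$, (2.1) and (2.2) give

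$$|z^{k+1}-y|_{k+1}-e_k\le|p^k-y|_k\le|z^k-y|_k. \tag{2.4}$$

Thus $|z^k-y|_k+\sum_{j\ge k}e_j$ is nonincreasing, and all three expressions in (2.4) have the same finite limit. It follows that $z^k$ is bounded and, by (2.2), that $s_k\to0$. Hence $p^k-z^k\to0$, and $w^k\to0$ by (2.3).

Let $\bar z$ be a cluster point of $z^k$. Since $\operatorname{gph}T$ is closed, $\bar z\in Z$. The sequence $|z^k-\bar z|_k$ therefore converges, and its limit is $0$ because it tends to $0$ along a subsequence. □

**Theorem 2.2** (linear convergence to the solution set). *Suppose $Z\neq\emptyset$ and (1.4b) holds, so that $z^k\to\bar z\in Z$. If $T$ is metrically subregular at $\bar z$ for $0$, then $\operatorname{dist}_{B_\infty}(z^k,Z)$ converges to $0$ Q-linearly at the rate*

$$r=\frac{a_\infty}{\sqrt{a_\infty^2+c_\infty^2}},\qquad\text{where } a_\infty=\operatorname{subreg}_{B_\infty}(T;\bar z\,|\,0), \tag{2.5}$$

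*with $r=0$ when $c_\infty=\infty$.*

**Proof.** Write $d(z)=\operatorname{dist}_{B_\infty}(z,Z)$. Applying (2.1) in (2.2) and taking the infimum over $y\in Z$, we get

$$d(p^k)^2+s_k^2\le\theta_k^4\,d(z^k)^2. \tag{2.6}$$

Criterion (1.4b) and the triangle inequality give $e_k\le\varepsilon_k(e_k+s_k)$, that is,

$$e_k\le\frac{\varepsilon_k}{1-\varepsilon_k}\,s_k. \tag{2.7}$$

Fix $a>a_\infty$. Since $(p^k,w^k)\to(\bar z,0)$ in $\operatorname{gph}T$, (1.5) and (2.3) give $d(p^k)\le as_k/c_k$ for large $k$. Then (2.6) bounds both $\sqrt{1+c_k^2/a^2}\,d(p^k)$ and $s_k$ by $\theta_k^2d(z^k)$. Consequently

$$d(z^{k+1})\le d(p^k)+e_k\le\theta_k^2\left(\frac{a}{\sqrt{a^2+c_k^2}}+\frac{\varepsilon_k}{1-\varepsilon_k}\right)d(z^k).$$

The coefficient tends to $a/\sqrt{a^2+c_\infty^2}$, which tends to $r$ as $a\searrow a_\infty$. □

This completes the proof of the main theorem. We next show that its subregularity hypothesis holds for almost every solvable member of the family

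$$\text{find a zero of }T_{\bar w}:=T-\bar w,\qquad \bar w\in\mathcal H. \tag{2.8}$$

In [14] this fact is quoted from [13]. It can also be deduced from Mignot's theorem on the differentiability of monotone mappings [9], whose usual proof combines Rademacher's theorem with a Sard-type lemma; see [1].

We use Theorem 2.1 instead. A point with small residual is joined to the solution set by a PPA trajectory along which the residual stays small. If that trajectory is long, the points of small residual occupy a large volume, and this can happen only for exceptional $\bar w$. Bounding a diameter by a volume in this way is a device familiar from the theory of quasiconformal mappings.

Let $n=\dim\mathcal H$, and let $\operatorname{vol}$ be Lebesgue measure, normalized to give the unit ball volume $1$. The Hardy–Littlewood maximal theorem [16, Theorem 7.4] implies that every finite Borel measure $\mu$ on $\mathcal H$ satisfies

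$$\sup_{\rho>0}\ \rho^{-n}\mu\{w:\|w-\bar w\|<\rho\}<\infty\qquad\text{for Lebesgue-almost every }\bar w. \tag{2.9}$$

**Theorem 2.3** (generic linear convergence to a unique solution). *For almost every $\bar w$ such that $T^{-1}(\bar w)\neq\emptyset$, that set is a singleton $\{\bar z\}$ and $T$ is metrically subregular at $\bar z$ for $\bar w$. For such $\bar w$, the algorithm applied to $T_{\bar w}$ under (1.4b) makes $\|z^k-\bar z\|_{B_\infty}$ converge to $0$ Q-linearly at the rate (2.5), with $a_\infty=\operatorname{subreg}_{B_\infty}(T;\bar z\,|\,\bar w)$.*

**Proof.** Let $J=(I+T)^{-1}$ and $Q=I-J$, so that $J(z+w)=z$ and $Q(z+w)=w$ when $w\in T(z)$. Both mappings are nonexpansive, since monotonicity gives

$$\|z-z'\|^2+\|w-w'\|^2\le\|(z+w)-(z'+w')\|^2$$

for pairs in $\operatorname{gph}T$. Apply (2.9) to the measures $\mu_m(E)=\operatorname{vol}\{x:\|x\|\le m,\ Q(x)\in E\}$, $m=1,2,\dots$. It shows that almost every $\bar w$ has the following property: for each ball $D$ there is a constant $K$ with

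$$\operatorname{vol}\{x\in D:\|Q(x)-\bar w\|<\rho\}\le K\rho^n\qquad\text{for all }\rho>0. \tag{2.10}$$

Fix such a $\bar w$ with $T^{-1}(\bar w)\ne\emptyset$. Replacing $T$ by $T_{\bar w}$ replaces $Q(x)$ by $Q(x+\bar w)-\bar w$, so we may assume $\bar w=0$. Choose $\bar z\in Z$, and let $D$ be the closed ball of radius $2$ about $\bar z$.

Suppose $\|x-\bar z\|\le1$ and $\|Q(x)\|\le\rho$, where $0<\rho\le1$. By Theorem 2.1, the exact iterates $x^0=x$, $x^{j+1}=J(x^j)$ converge to some $\hat z\in Z$. Nonexpansiveness of $J$ gives

$$\|x^j-\bar z\|\le1,\qquad \|Q(x^j)\|=\|x^j-x^{j+1}\|\le\rho.$$

Let $\Gamma$ be the union of the segments $[x^j,x^{j+1}]$ and the segment $[\hat z,\bar z]\subset Z$. This set is connected, contains $x$ and $\bar z$, and lies within distance $1$ of $\bar z$. On it, $\|Q\|\le2\rho$.

By connectedness, $\Gamma$ has a point at each of the distances $0,2\rho,4\rho,\dots$ from $\bar z$ that do not exceed $\|x-\bar z\|$. The open balls of radius $\rho$ about these points are disjoint, and there are more than $\|x-\bar z\|/(2\rho)$ of them. They lie in $D$, and $\|Q\|<3\rho$ on each. So (2.10) gives

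$$\frac{\|x-\bar z\|}{2\rho}\,\rho^n\le K(3\rho)^n.$$

Put $C=2\cdot3^nK$. Since $\|Q(x)\|\le\|x-\bar z\|$, we can take the infimum over $\rho$ to conclude that $\|x-\bar z\|\le C\|Q(x)\|$ whenever $\|x-\bar z\|\le1$. With $x=z+w$, this yields

$$\|z-\bar z\|\le(C+1)\|w\|\qquad\text{when } w\in T(z),\ \|z+w-\bar z\|\le1.$$

Thus $T$ is metrically subregular at $\bar z$ for $0$. The case $w=0$ shows that $\bar z$ is isolated in the convex set $Z$, so $Z=\{\bar z\}$. Theorem 2.2 now gives the rate. □

## 3 The rate for the iterates themselves

When $Z$ is not a singleton, Theorem 2.2 concerns only the distance to $Z$. For a fixed metric, the rate was carried over to the distance from the limit in [12], under an additional condition and a stopping criterion tighter than (1.4b). The discussion before Theorem 2.3 in [14] expresses doubt that this can be done with variable metrics. For exact steps in a fixed metric, Q-linear convergence of the iterates with a larger factor is known; see [5, Theorem 4.1] and the references there.

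We show that the rate (2.5) carries over with no further hypothesis. The reason is that the iterates approach their limit along directions normal to $Z$. That idea comes from [12] and was developed for Fejér monotone sequences by Bauschke, Krishan Lal and Wang [2]. The proof below shows that it survives both the relative errors and the changes of metric.

**Theorem 3.1** (linear convergence to the limit point). *Assume (1.2), (1.3), (1.4b) and $Z\ne\emptyset$, and let $\bar z=\lim z^k$. For every $\eta\in(0,1)$,*

$$\eta\,\|z^k-\bar z\|_{B_\infty}\le\operatorname{dist}_{B_\infty}(z^k,Z)\le\|z^k-\bar z\|_{B_\infty}\qquad\text{for all large }k. \tag{3.1}$$

*If, in addition, $T$ is metrically subregular at $\bar z$ for $0$, then $\|z^k-\bar z\|_{B_\infty}$ converges to $0$ Q-linearly at the rate (2.5).*

**Proof.** Keep the notation $d(z)=\operatorname{dist}_{B_\infty}(z,Z)$. For $y\in Z$ we have $s_k\le|z^k-y|_k$ by (2.2). Hence (2.4) and (2.7), neither of which used subregularity, give

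$$|z^{k+1}-y|_{k+1}\le(1-\varepsilon_k)^{-1}|z^k-y|_k.$$

Iterating and using (2.1), we obtain

$$|\bar z-y|\le\gamma_k|z^k-y|\quad\text{for all }y\in Z,\qquad\text{where }\gamma_k=\theta_k^2\prod\nolimits_{j\ge k}(1-\varepsilon_j)^{-1}\to1. \tag{3.2}$$

The second inequality in (3.1) holds because $\bar z\in Z$. Suppose the first fails along a subsequence. Along it $t_k:=|z^k-\bar z|>0$, and we may assume that $u^k:=(z^k-\bar z)/t_k$ converges to some $u$ with $|u|=1$.

Fix $v\in Z-\bar z$ and $M>0$. By convexity, $\bar z+Mt_kv\in Z$ for large $k$. Insert this point in (3.2), divide by $t_k$, and pass to the limit to get $|Mv|\le|u-Mv|$. Squaring gives $2M\langle u,v\rangle_{B_\infty}\le1$. As $M$ is arbitrary, $\langle u,v\rangle_{B_\infty}\le0$.

It follows that, for every $y\in Z$,

$$|z^k-y|\ge\langle u,z^k-y\rangle_{B_\infty}\ge\langle u,z^k-\bar z\rangle_{B_\infty}=t_k\langle u,u^k\rangle_{B_\infty}.$$

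So $d(z^k)/t_k\ge\langle u,u^k\rangle_{B_\infty}\to1$ along the subsequence, a contradiction. This proves (3.1).

Under subregularity, take any $r'>r$ and $\eta\in(0,1)$. By (3.1) and Theorem 2.2, for large $k$,

$$|z^{k+1}-\bar z|\le\eta^{-1}d(z^{k+1})\le\eta^{-1}r'\,d(z^k)\le\eta^{-1}r'\,|z^k-\bar z|.$$

The factor $\eta^{-1}r'$ can be made arbitrarily close to $r$. □
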